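\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{\bf A Short Proof of the Rawlsian Advantage\\ in Long-Run Welfare Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner with a limited budget can help those who are worst off, or those who would gain most right away. Wu, Abebe, Hardt and Stoica compared these Rawlsian and utilitarian policies in a stochastic model of welfare. Their main theorem says that, under a survival condition and a Matthew effect, the Rawlsian policy does at least as well in the long run. We give a one-page proof that uses only the law of large numbers and the pigeonhole principle. It needs no analysis of utilitarian policies, because it shows that the Rawlsian policy is optimal among all policies. We also correct the statement. For the Rawlsian variant that ranks individuals by their decay, the theorem can fail when decay functions differ between individuals. We identify the exact condition on the decay functions under which it holds, and the same short proof covers all such functions.
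\end{abstract}

\section{Introduction}

Social programs must decide again and again who receives a scarce intervention. A utilitarian rule favors the people who stand to gain most, and a Rawlsian rule favors the people in greatest need. When returns rise with welfare, the second rule appears to give up growth in exchange for equality. Wu, Abebe, Hardt and Stoica~\cite{WAHS} found that this appearance can mislead: in their model, the Rawlsian rule yields at least as much average growth in the long run.

Their proof computes the growth rate of every individual under every policy considered, and then compares the averages. In this note we give a more direct explanation. Average welfare grows fastest when nobody is poor, whoever is being treated. It is therefore enough to show that a Rawlsian policy makes poverty rare.

\subsection{Our Contributions}

We reprove the main theorem of~\cite[Theorem~1]{WAHS} with a stronger conclusion. Informally:
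\begin{quote}
One constant bounds the long-term social welfare of all policies. Under the survival condition, a Rawlsian policy attains it almost surely.
\end{quote}
The bound is immediate from the model. To show that it is attained, we draw a poverty line and follow the total shortfall below it. The shortfall has negative drift whenever it is positive, unless someone is close to the line. But $N$ individuals can be close to at most $N$ well-separated lines, so averaging over many lines removes the exception.

Appendix~\ref{app:main} contains the entire proof. It works for every budget and for both Rawlsian policies, min-U and max-g. It uses no estimate of welfare gaps, no induction on the population, no ruin inequality, and no independence between individuals.

For min-U we add nothing to the hypotheses of~\cite{WAHS}. For max-g the original statement is false without a further condition (Section~\ref{sec:examples}). The condition we use is that all of the decay functions attain their infimum, or none does. No weaker condition on the decay functions suffices (Proposition~\ref{prop:sharp}). Section~\ref{sec:rates} recovers the individual growth rates, which the comparison no longer needs.

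\subsection{Related work}

The model of~\cite{WAHS} extends work of Radner and Rothschild~\cite{RR} on the allocation of effort. The only earlier proof of the comparison known to us is that of~\cite{WAHS}. For min-U, it invokes results of Rothschild~\cite{Roth} to show that all welfare levels diverge and that the gaps between them are sublinear. For utilitarian policies, it develops a Lundberg inequality and shows that the treated set eventually stops changing. It handles max-g by identifying it with min-U, which is valid for a common decay function but not in general. We keep one idea from that proof: at high welfare the drifts are close to their limits, and a martingale law of large numbers turns drifts into growth rates.

Rules that push the lowest particle are also studied for Brownian systems~\cite{BFK,PP,TT}. There, stability is governed by the average drift of the lowest $k$ particles~\cite[Theorem~8]{PP}, and our count of treated individuals below a line plays the same role. Our drift inequality is a Lyapunov argument of a standard kind. It can be read as a discrete Tanaka formula, with the time spent near the line as the local time. Remark~\ref{rem:exp} gives an alternative for min-U, using the exponential potential method that Peres, Talwar and Wieder~\cite{PTW} applied to balanced allocations.

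\section{The model of welfare dynamics and social policies}

\paragraph{Preliminaries.} We recall the setting of~\cite{WAHS}. There are $N$ individuals, with welfare levels $U_i(t)$ adapted to a filtration $(\F_t)_{t\ge0}$. The budget is an integer $M$ with $1\le M\le N$. A \emph{policy} is any choice of $\F_t$-measurable treatment indicators $a_i(t)\in\{0,1\}$ with $\sum_i a_i(t)=M$.

\subsection{Welfare fluctuations}

Individual $i$ has a \textbf{return function} $f_i$ and a \textbf{decay function} $g_i$. The increment $Z_i(t+1)=U_i(t+1)-U_i(t)$ has conditional mean
\begin{equation}\label{eq:model}
\mu_i(t):=\E[Z_i(t+1)\mid\F_t]=a_i(t)f_i(U_i(t))-(1-a_i(t))\,g_i(U_i(t)).
\end{equation}

\subsection{Social policies}

Each named policy ranks individuals by a score and treats the top $M$. The utilitarian policies \textbf{max-U}, \textbf{max-f} and \textbf{max-fg} use the scores $U_i$, $f_i(U_i)$ and $f_i(U_i)+g_i(U_i)$. The Rawlsian policies \textbf{min-U} and \textbf{max-g} use $-U_i$ and $g_i(U_i)$. Under max-g, ties go to the individual with lower welfare. All remaining ties go to the lower index.

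\begin{definition}[Long-term social welfare]\label{def:welfare}
For a policy $\pi$, let
\[
\bar R_\pi(T)=\frac1N\sum_{i=1}^N\frac{U_i(T)-U_i(0)}{T},\qquad
\bar R_\pi=\lim_{T\to\infty}\bar R_\pi(T).
\]
\end{definition}

In~\cite{WAHS}, $\bar R_\pi$ is the average of the individual rates $R_i=\lim_T(U_i(T)-U_i(0))/T$. The two definitions agree whenever those rates exist.

\subsection{Modeling choices}

The following three assumptions are those of~\cite{WAHS}.

\begin{assumption}[Modeling conditions]\label{as:model}
Every $f_i$ is non-decreasing, with infimum $f^-$ and supremum $f^+$. Every $g_i$ is non-increasing, with infimum $g^-$ and supremum $g^+$. These four constants are positive, finite and independent of $i$.
\end{assumption}

The average drift of the population thus lies between
\[
\zeta:=\frac MN f^- -\frac{N-M}{N}g^+
\qquad\text{and}\qquad
\rho:=\frac MN f^+ -\frac{N-M}{N}g^- .
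\]
With common bounds, the survival condition of~\cite{WAHS} reduces to the following.

\begin{assumption}[Survival condition]\label{as:surv}
$\zeta>0$.
\end{assumption}

\begin{assumption}[Regularity conditions]\label{as:reg}
There are constants $b,z^*,l>0$ such that, for all $i$ and $t$:
\begin{itemize}
\item[(a)] $|Z_i(t+1)|\le b$.
\item[(b)] Given $\F_t$, the $N$ increments are independent and integer-valued, and each of the events $\{Z_i(t+1)\ge z^*\}$ and $\{Z_i(t+1)\le -z^*\}$ has probability at least $l$.\footnote{In~\cite{WAHS} independence is stated given the allocation; we read it as given the history as well. Theorem~\ref{thm:main} does not use part (b).}
\end{itemize}
\end{assumption}

One more notion is needed, for max-g only.

\begin{definition}[Compatible decay functions]
The function $g_i$ \emph{saturates} if $g_i(x)=g^-$ for some $x$. The decay functions are \emph{compatible} if all of them saturate or none does.
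\end{definition}

Identical decay functions are compatible. So are arbitrary strictly decreasing ones, and so are the piecewise linear functions simulated in~\cite{WAHS}.

\section{Policy comparisons in the long run}

\begin{theorem}[Main result]\label{thm:main}
Suppose Assumptions~\ref{as:model}, \ref{as:surv} and \ref{as:reg}(a) hold. Let the Rawlsian policy be min-U, or max-g with compatible decay functions. Then $\bar R_{\mathrm{Rawlsian}}$ exists almost surely, and for every policy $\pi$,
\[
\bar R_{\mathrm{Rawlsian}}=\rho\ \ge\ \limsup_{T\to\infty}\bar R_\pi(T)\qquad\text{a.s.}
\]
In particular, the comparison holds for the pairs (min-U, max-U), (max-g, max-f) and (max-g, max-fg).
\end{theorem}

\begin{proof}[Proof sketch]
The average drift never exceeds $\rho$, and it is close to $\rho$ when all welfare levels are high. So we need to show that the fraction of time when someone is below a given level tends to zero. A Rawlsian policy treats at least a share $M/N$ of those below a poverty line. Their total shortfall, if positive, therefore has drift at most $-\zeta$, except when someone is within $b$ of the line. As the shortfall cannot become negative, poverty is at most a constant times as frequent as these exceptions. Averaged over $K$ well-separated lines, the exceptions have frequency at most $N/K$. The complete proof is in Appendix~\ref{app:main}.
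\end{proof}

Since $\rho$ is deterministic, it does not matter how the two policies are coupled. The theorem also needs no monotonicity of $f_i+g_i$, which the earlier proof uses for max-fg.

\begin{remark}[The ruin condition]
Replace $U,a,M,f_i(x),g_i(x)$ by $-U,\,1-a,\,N-M,\,g_i(-x),\,f_i(-x)$. This preserves the model and turns $(\zeta,\rho)$ into $(-\rho,-\zeta)$. It maps min-U to itself up to tie-breaking, which our proof for min-U never uses. Under the ruin condition $\rho<0$, which forces $M<N$, Theorem~\ref{thm:main} therefore gives $\bar R_{\text{min-U}}=\zeta\le\liminf_T\bar R_\pi(T)$ a.s.\ for every $\pi$. This yields the min-U case of the reversal in~\cite[Theorem~2]{WAHS}.
\end{remark}

\section{Individual growth rates under different policies}\label{sec:rates}

Theorem~\ref{thm:main} does not depend on this section. We rederive the rates of~\cite[Theorems~3 and~4]{WAHS} for common bounds, to connect the two definitions of $\bar R_\pi$ and to prepare the examples. Complete proofs are in Appendix~\ref{app:rates}.

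\subsection{Individual welfare under Rawlsian policies}

\begin{theorem}\label{thm:rawls}
Suppose Assumptions~\ref{as:model}, \ref{as:surv} and \ref{as:reg}(a) hold. Under min-U, $R_i=\rho$ a.s.\ for every $i$. The same holds under max-g if the decay functions are identical or all saturate.
\end{theorem}

\begin{proof}[Proof sketch]
While $i$ is richer than $j$, the drift of $U_i-U_j$ is non-positive, up to errors whose time average vanishes. All individuals therefore share the average rate.
\end{proof}

\subsection{Individual welfare under utilitarian policies}

\begin{theorem}\label{thm:util}
Suppose Assumptions~\ref{as:model} and~\ref{as:reg} hold. Consider max-U, max-f, or max-fg with every $f_i+g_i$ non-decreasing. Almost surely the treated set is eventually constant. Its members have $R_i=f^+$, and everyone else has $R_i=-g^+$.
\end{theorem}

\begin{corollary}\label{cor:util}
For these policies, $\bar R_{\mathrm{utilitarian}}=\rho-\frac{N-M}{N}(g^+-g^-)$ a.s.
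\end{corollary}

\begin{proof}[Proof sketch]
We follow~\cite{WAHS}. At any time there is a uniformly positive chance that the treated never fall below their current levels and the untreated never rise above theirs.
\end{proof}

\section{Illustration of the modeling choices}\label{sec:examples}

Theorem~\ref{thm:main} asks for compatibility under max-g, and it takes the limit of the average rather than the average of the limits. We show that both changes are forced. In all constructions, $U_i(0)=0$ and $b$ is an integer larger than $f^+$ and $g^+$. Given $\F_t$, the increments are independent and equal $\pm b$ with probabilities $(1\pm\mu_i(t)/b)/2$. Then \eqref{eq:model} and Assumption~\ref{as:reg} hold.

\subsection{A reversal with incompatible decay functions}

Take $N=2$, $M=1$, and
\[
f_i=3+8s_i,\qquad g_i=2-s_i,\qquad s_1(x)=\one\{x\ge0\},\qquad s_2(x)=\frac1{1+e^{-x}}.
\]
Here $(f^-,f^+,g^-,g^+)=(3,11,1,2)$ and $\zeta=1/2$, so Assumptions~\ref{as:model}--\ref{as:reg} hold. Each $f_i+g_i$ is non-decreasing, and Corollary~\ref{cor:util} gives $\bar R_{\text{max-f}}=\bar R_{\text{max-fg}}=9/2$.

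Since $1<g_2<2$, max-g treats individual~1 exactly when $U_1<0$. So $U_1$ has drift $3$ below zero and drift $-1$ otherwise. Lemma~\ref{lem:barrier}, applied to $U_1$ and $-U_1$, gives $R_1=0$. By the law of large numbers~\eqref{eq:lln}, individual~1 is then treated a quarter of the time in the limit. The time-averaged drift of individual~2 is asymptotically at least $\frac34\cdot3-\frac14\cdot2>0$. Hence $U_2\to\infty$, and $R_2=\frac34\cdot11-\frac14\cdot1=8$. Therefore
\[
\bar R_{\text{max-g}}=4<\tfrac92=\bar R_{\text{max-f}}=\bar R_{\text{max-fg}}\qquad\text{a.s.}
\]
This contradicts the two max-g comparisons as stated in~\cite[Theorem~1]{WAHS}. Appendix~\ref{app:sharp} shows that every incompatible family admits such a reversal.

\begin{proposition}\label{prop:sharp}
Let $g_1,\dots,g_N$ be incompatible decay functions satisfying Assumption~\ref{as:model}, and let $M=1$. There are return functions and increments satisfying Assumptions~\ref{as:model}--\ref{as:reg} for which
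\[
\liminf_{T\to\infty}\bar R_{\text{\rm max-g}}(T)<\bar R_{\text{\rm max-f}}=\bar R_{\text{\rm max-fg}}\qquad\text{a.s.}
\]
\end{proposition}

\subsection{Average growth without individual rates}

Take $N=2$, $M=1$ and $f_i\equiv3$. Let $g_i(x)=2$ for $x<1$, and $g_i(x)=1+1/(2k+i+1)$ on the block $[2^k,2^{k+1})$, $k\ge0$. Neither function saturates, so $\bar R_{\text{max-g}}=1$ by Theorem~\ref{thm:main}. Yet almost surely neither $R_i$ exists.

Indeed, if one exists then both do, and $R_1+R_2=2$. Both must be positive, since otherwise the individual with the positive rate would eventually never be treated. Then $\log_2U_i(t)=\log_2t+\log_2R_i+o(1)$. As $\log_2(5/4)<1/2$, there are arbitrarily late windows $[T,5T/4]$ in which neither individual changes block. One of them is untreated throughout such a window. By~\eqref{eq:lln} that individual gains at most $o(T)$ there, which contradicts a positive rate.

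\section{Discussion}

In this model, a policy loses long-run welfare only through the time that individuals spend at low levels. Rawlsian policies are optimal because they make that time negligible. The counterexample shows how a proxy for need can go wrong: max-g may rank an arbitrarily rich person above someone of modest welfare forever.

Common bounds on returns and decay are essential to our argument, since they make the ceiling $\rho$ independent of who is treated. We do not address heterogeneous bounds, or the range $\zeta\le0\le\rho$ between survival and ruin.

\appendix

\section{Complete Proofs}

\subsection{The main result}\label{app:main}

We use one standard fact, the martingale law of large numbers. If $X$ is adapted, has uniformly bounded increments, and has drift $d(t)=\E[X(t+1)-X(t)\mid\F_t]$, then
\begin{equation}\label{eq:lln}
X(T)-X(0)=\sum_{t<T}d(t)+o(T)\qquad\text{a.s.}
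\end{equation}
It follows from the Azuma--Hoeffding inequality and the Borel--Cantelli lemma; see~\cite{Will}.

Call $c\in\mathbb R^N$ a \emph{poverty line} for a policy if the policy ranks $i$ ahead of $j$ whenever $U_i<c_i$ and $U_j>c_j$.

\begin{lemma}\label{lem:lines}
Each Rawlsian policy in Theorem~\ref{thm:main} has, for every $L$, a poverty line with $\min_i c_i>L$.
\end{lemma}

\begin{proof}
For min-U, every constant vector is a poverty line. For max-g with all $g_i$ saturating, every sufficiently large constant vector is one: we have $g_i(U_i)\ge g^-=g_j(U_j)$, and a tie goes to the poorer individual $i$. If no $g_i$ saturates, choose $v$ with $g^-<v<\min_i g_i(L+1)$ and put $c_i=\sup\{x:g_i(x)>v\}$. Then $L<c_i<\infty$, and $g_i(U_i)>v\ge g_j(U_j)$ whenever $U_i<c_i$ and $U_j>c_j$.
\end{proof}

\begin{lemma}[Poverty is rare]\label{lem:rare}
Fix $L$ and let $I(t)=\one\{\min_iU_i(t)\le L\}$. Under each Rawlsian policy in Theorem~\ref{thm:main}, $\sum_{t<T}I(t)=o(T)$ a.s.
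\end{lemma}

\begin{proof}
Take a poverty line $c$ with $\min_ic_i>L$, and put
\[
V(t)=\sum_i\max\{c_i-U_i(t),0\},\qquad
J_c(t)=\one\{|U_i(t)-c_i|\le b\text{ for some }i\}.
\]
We claim that
\begin{equation}\label{eq:drift}
\E[V(t+1)-V(t)\mid\F_t]\le-\zeta I(t)+(Nb+\zeta)J_c(t).
\end{equation}
If $J_c(t)=1$, this holds because $V$ moves by at most $Nb$. If $J_c(t)=0$, nobody can cross the line in one step, so $V(t+1)-V(t)=-\sum_{i\in S}Z_i(t+1)$, where $S=\{i:U_i(t)<c_i\}$. The members of $S$ are ranked first, so the number of them treated is $\min\{M,|S|\}\ge\frac MN|S|$. By~\eqref{eq:model},
\[
\sum_{i\in S}\mu_i(t)\ \ge\ |S|\Big(\frac MNf^--\frac{N-M}Ng^+\Big)=\zeta|S|\ \ge\ \zeta I(t).
\]
This proves~\eqref{eq:drift}. Since $V\ge0$, applying~\eqref{eq:lln} to $V$ gives
\begin{equation}\label{eq:count}
\zeta\sum_{t<T}I(t)\le(Nb+\zeta)\sum_{t<T}J_c(t)+o(T)\qquad\text{a.s.}
\end{equation}

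By Lemma~\ref{lem:lines} we can choose $K$ such lines, each exceeding the previous one by more than $2b$ in every coordinate. Each individual is within $b$ of at most one of them, so $\sum_cJ_c(t)\le N$. Averaging~\eqref{eq:count} over the $K$ lines gives
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}I(t)\le\frac{N(Nb+\zeta)}{K\zeta}\qquad\text{a.s.}
\]
Let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the loss of individual $i$ by
\[
\delta_i(t)=a_i(t)\big(f^+-f_i(U_i(t))\big)+(1-a_i(t))\big(g_i(U_i(t))-g^-\big).
\]
It is non-negative, and $\mu_i=a_i(f^++g^-)-g^--\delta_i$. Summing over $i$ gives $\sum_i\mu_i=N\rho-\sum_i\delta_i$. So by~\eqref{eq:lln}, every policy $\pi$ satisfies
\begin{equation}\label{eq:loss}
\bar R_\pi(T)=\rho-\frac1{NT}\sum_{t<T}\sum_i\delta_i(t)+o(1)\qquad\text{a.s.}
\end{equation}
Hence $\limsup_T\bar R_\pi(T)\le\rho$.

Given $\varepsilon>0$, choose $L$ with $f_i(L)\ge f^+-\varepsilon$ and $g_i(L)\le g^-+\varepsilon$ for all $i$. By monotonicity, $\delta_i(t)\le\varepsilon+(f^++g^+)I(t)$. Under a Rawlsian policy, Lemma~\ref{lem:rare} then gives $\limsup_T\frac1T\sum_{t<T}\delta_i(t)\le\varepsilon$ a.s. Letting $\varepsilon\to0$ along a sequence, we get $\sum_{t<T}\delta_i(t)=o(T)$ a.s., and~\eqref{eq:loss} yields $\bar R_{\mathrm{Rawlsian}}=\rho$.
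\end{proof}

\begin{remark}[An alternative for min-U]\label{rem:exp}
For min-U, an exponential potential in the style of~\cite{PTW} can replace both lemmas. Let $r=\zeta/(2b^2)$ and $\Phi(t)=\sum_ie^{-rU_i(t)}$; note that $rb\le1$, as $\zeta\le f^-\le b$. The treated individuals carry at least a share $M/N$ of $\Phi$, so $\sum_ie^{-rU_i}\mu_i\ge\zeta\Phi$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\[
\E[\Phi(t+1)\mid\F_t]\le(1-r\zeta+r^2b^2)\Phi(t)=(1-r\zeta/2)\Phi(t).
\]
Thus $\E\sum_t\Phi(t)/\Phi(0)<\infty$, and every $U_i(t)$ tends to infinity a.s.
\end{remark}

\subsection{Individual rates}\label{app:rates}

We begin with a last-exit argument familiar from queueing theory.

\begin{lemma}\label{lem:barrier}
Let $X$ and $d$ be as in~\eqref{eq:lln}, and fix a sample path on which~\eqref{eq:lln} holds. Suppose that $d(t)\le\eta(t)$ whenever $X(t)>C$, where $C$ is a constant, $\eta\ge0$ and $\sum_{t<T}\eta(t)=o(T)$. Then $\limsup_TX(T)/T\le0$.
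\end{lemma}

\begin{proof}
Let $B$ bound the increments of $X$, and let $m(T)=o(T)$ be the error term in~\eqref{eq:lln}. If $X(T)>C$, let $s$ be the least time such that $X>C$ throughout $[s,T]$. Then $X(s)\le\max\{X(0),C+B\}$, and
\[
X(T)-X(s)\le\sum_{t<T}\eta(t)+2\max_{u\le T}|m(u)|=o(T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rawls}]
In each case there is an $L$ such that, when $I(t)=0$, the policy ranks poorer individuals ahead of richer ones. At such times, $U_i(t)>U_j(t)$ implies $a_i(t)\le a_j(t)$. Hence
\[
\mu_i(t)-\mu_j(t)\le\delta_j(t)+2bI(t)\qquad\text{whenever }U_i(t)>U_j(t).
\]
By Appendix~\ref{app:main}, the right side sums to $o(T)$. Lemma~\ref{lem:barrier}, applied to all ordered pairs, gives $U_i(T)-U_j(T)=o(T)$ a.s. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:util} and Corollary~\ref{cor:util}]
This is the argument of~\cite{WAHS}, with a supermartingale in place of the Lundberg inequality. We use two more textbook facts~\cite{Will}. A non-negative supermartingale started at a value at most $1/2$ reaches $1$ with conditional probability at most $1/2$. Also, $\PP(A\mid\F_s)\to\one_A$ a.s.\ for every $A\in\sigma(\bigcup_s\F_s)$ (L\'evy's zero--one law).

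Fix a time $s$ and set $X_i(t)=(2a_i(s)-1)(U_i(t)-U_i(s))$ for $t\ge s$. Each score is non-decreasing in welfare, and ties are broken by index. So whenever all $X_i(t)\ge0$, the treated set is the same as at time $s$, and every $X_i$ has drift at least $\gamma=\min\{f^-,g^-\}$. Put $r=\gamma/b^2\le1/b$. At such times,
\[
\E\big[e^{-r(X_i(t+1)-X_i(t))}\mid\F_t\big]\le1-r\gamma+r^2b^2=1 .
\]

Choose $k$ with $Ne^{-rkz^*}\le1/2$. Given $\F_s$, with probability at least $l^{Nk}$ every $X_i$ rises by at least $z^*$ in each of the next $k$ steps. On that event, start $\sum_ie^{-rX_i(t)}$ at time $s+k$ and stop it when some $X_i$ becomes negative. This is a non-negative supermartingale that starts at a value at most $1/2$ and exceeds $1$ if it is stopped. It is therefore never stopped with conditional probability at least $1/2$.

Let $A$ be the event that the treated set is eventually constant. We have shown that $\PP(A\mid\F_s)\ge l^{Nk}/2$ for every $s$, so $\PP(A)=1$. By~\eqref{eq:lln}, the welfare of the eventually treated individuals tends to $+\infty$, and that of the others to $-\infty$. Their drifts thus tend to $f^+$ and $-g^+$, and~\eqref{eq:lln} gives the rates. Averaging them gives the corollary.
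\end{proof}

\section{Policy comparison under incompatible decay functions}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Say $g_1=g^-$ on $[x_0,\infty)$, while $g_2>g^-$ everywhere; the labels play no role. In particular $g^+>g^-$. Put $H=(N+1)g^+$ and, for a constant $F>0$,
\[
f_i(x)=H-g_i(x)+F\,\one\{x\ge x_0\}.
\]
Use the increments of Section~\ref{sec:examples}. Then $f^-=Ng^+$, $f^+=H-g^-+F$ and $\zeta=g^+/N$. Assumptions~\ref{as:model}--\ref{as:reg} hold, and each $f_i+g_i$ is non-decreasing.

Under max-g, individual~1 is never treated when $U_1\ge x_0$, because individual~2 is then ranked higher. Therefore
\[
\mu_1\le Ha_1-g^-,\qquad \delta_1\ge Fa_1,\qquad\text{and}\qquad \mu_i\ge Ha_i-g^+\ \text{ for all }i.
\]
Let $\alpha_i=\limsup_T\frac1T\sum_{t<T}a_i(t)$. We claim that $\alpha_1\ge g^-/H$ a.s. Otherwise~\eqref{eq:lln} gives $U_1\to-\infty$, so $g_1(U_1)\to g^+$. Choose $C$ with $g_i(C)<(g^++g^-)/2$ for all $i$. Eventually nobody above $C$ is treated, and Lemma~\ref{lem:barrier} gives $\limsup_TU_i(T)/T\le0$ for every $i$. By~\eqref{eq:lln}, every $\alpha_i$ is then at most $g^+/H=1/(N+1)$. This contradicts $\sum_ia_i(t)=1$ and proves the claim.

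Now~\eqref{eq:loss} and Corollary~\ref{cor:util} give, almost surely,
\[
\liminf_{T\to\infty}\bar R_{\text{max-g}}(T)\le\rho-\frac{Fg^-}{NH},
\qquad
\bar R_{\text{max-f}}=\bar R_{\text{max-fg}}=\rho-\frac{N-1}{N}(g^+-g^-).
\]
It remains to take $F>(N-1)(g^+-g^-)H/g^-$.
\end{proof}

\end{document}
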